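# A Short Proof of the Oracle Property for Adaptive Convex Clustering of Generalized Linear Models Under Explicit Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Adaptive convex clustering gives each observation its own generalized linear model and fuses the coefficient vectors along a graph. Chu, Jiang, Xue, and Deng state that, under regularity conditions, it recovers the true clusters and is asymptotically normal when $\lambda_N\to\infty$ and $\lambda_N/\sqrt N\to0$. We give a short, self-contained proof for a fixed number of covariates and clusters. We assume a nonsingular limiting information matrix, connected clusters, a uniformly root-$N$ consistent initial estimator, and a total between-cluster weight of order $o(\sqrt N/\lambda_N)$. The last condition holds throughout the tuning range if that weight is bounded. Both conclusions come from one expansion of a gradient: its sums over clusters give normality, and its sums over subtrees give exact clustering. We also show that the last condition is necessary given the others, and that none of the others can be omitted.

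**KEYWORDS**

Adaptive weight; Maximal inequality; Network lasso; Oracle property; Spanning tree

## 1. Introduction

When customers respond to prices in different ways, a seller needs both a segmentation of the data and a regression model for each segment. Chu et al. (2020) obtain the two together by adaptive convex clustering of generalized linear models (GLMs). Their method builds on convex clustering (Hocking et al. 2011), the network lasso (Hallac, Leskovec, and Boyd 2015), and the adaptive lasso (Zou 2006). Their Theorem 1 is an oracle property: the segmentation is correct with probability tending to one, and the coefficients have the limit law they would have if the segments were known.

Two lines of argument are available for results of this kind. Zou (2006) derives the limit law by epi-convergence of the rescaled objective, and then proves selection consistency by a separate argument from the optimality conditions. Chiquet, Gutierrez, and Rigaill (2017) adapt this route to fusion penalties. Related oracle properties are given by Viallon et al. (2016) for GLMs of fixed dimension, and by Zhang, Liu, and Zhu (2019) for linear models with many observations per node.

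The second line is deterministic. Sun, Toh, and Yuan (2021) and Yagishita and Gotoh (2020) solve the problem with the true clusters imposed, and then construct and bound a dual vector for every pair of points in a cluster. This is the work closest to ours. For general connected graphs, Rosen and Xu (2026) bound the mean squared error of convex clustering through commute times.

Neither line applies directly here. The first works in a fixed dimension, whereas the present problem has $N(p+1)$ parameters. The general-loss theorem of Yagishita and Gotoh needs an edge between every two points of a cluster, which excludes sparse neighbor graphs. It also needs strictly convex losses, which excludes a regression with one observation per node.

In this article, we give a direct proof. First, we replace epi-convergence and the construction of dual vectors by one gradient expansion and the tangent inequality for convex functions. Second, we control all edges at once by Kolmogorov's inequality. No union bound is taken, so $\lambda_N$ may diverge arbitrarily slowly. Finally, we show that each of our four conditions is needed. They concern the information matrix, the connectivity of the clusters, the initial estimator, and the weight between clusters.

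The ingredients are known, and our contribution is their combination. Starting from the reduced problem is the idea of the deterministic papers above and of the witness method of Wainwright (2009). Our treatment of that problem follows Fahrmeir and Kaufmann (1985) and Hjort and Pollard (1993). The use of depth-first order for graph fusion penalties comes from Padilla et al. (2018).

The article of Chu et al. does not list its regularity conditions, and its proof is in a supplement that was not available to us. The conditions below are therefore our own formulation, and our comparison of proofs is with the arguments just described.

Section 2 reviews the estimator. Section 3 states the results, and Section 4 contains the whole proof of the theorem. Section 5 examines the conditions, and Section 6 discusses the scope of the result.

## 2. Review of Adaptive Convex Clustering

Let $z_i=(1,x_i^T)^T\in\mathbb R^{p+1}$ for $i=1,\dots,N$. The responses are independent, with densities

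$$
\exp\left\{\frac{y_i\xi_i-b(\xi_i)}{a_i}+c_i(y_i)\right\},\qquad \xi_i=z_i^T\beta_i^*, \tag{1}
$$

where $a_i>0$ and $b=+\infty$ outside the natural parameter space. Up to a constant, the negative log-likelihood of observation $i$ is the convex function

$$
f_i(t)=\{b(z_i^Tt)-y_iz_i^Tt\}/a_i .
$$

Given an edge set $\mathcal E$, prespecified weights $w_{ij}>0$, and an initial estimator $\tilde\beta$, the estimator $\hat\beta$ minimizes

$$
Q(\beta)=\sum_{i=1}^N f_i(\beta_i)+\lambda_N\sum_{(i,j)\in\mathcal E}\gamma_{ij}\|\beta_i-\beta_j\|,
\qquad
\gamma_{ij}=\frac{w_{ij}}{\|\tilde\beta_i-\tilde\beta_j\|}. \tag{2}
$$

Vector norms are Euclidean and matrix norms are operator norms. We set $w/0=\infty$ and $\infty\cdot0=0$, so an infinite weight is an equality constraint. For a common dispersion $a_i=\phi$, this is criterion (8) of Chu et al. with $\lambda_N$ rescaled by a constant. The weights are those of their equation (4).

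## 3. Clustering Consistency and Asymptotic Normality

### 3.1. Notation and Regularity Conditions

The observations form clusters $C_1,\dots,C_K$, with $\beta_i^*=\theta_k^*$ for $i\in C_k$. The numbers $p,K$ and the distinct vectors $\theta_1^*,\dots,\theta_K^*$ are fixed. The covariates, clusters, edges, prespecified weights, and $\lambda_N$ are nonrandom and may vary with $N$. For a random design, all statements are conditional on it. The initial estimator may depend on the responses in any way.

For $\theta=(\theta_1^T,\dots,\theta_K^T)^T$, put

$$
L(\theta)=\sum_{k=1}^K\sum_{i\in C_k}f_i(\theta_k).
$$

The Hessian of $L$ is nonrandom and block diagonal. Let $\mathcal E_\times$ be the set of edges joining different clusters, and let $W_N=\sum_{\mathcal E_\times}w_{ij}$. We use four conditions.

**(C1) Information.** For $\theta$ in a fixed neighborhood of $\theta^*$, all linear predictors in $L$ are interior to the natural parameter space. There is a positive definite matrix $\mathbf I=\operatorname{diag}(\mathbf I_1,\dots,\mathbf I_K)$ such that $N^{-1}\nabla^2L(\theta_N)\to\mathbf I$ for every sequence $\theta_N\to\theta^*$.

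**(C2) Connectivity.** Each $C_k$ has a spanning tree $T_k\subseteq\mathcal E$ on which $w_{ij}\ge w_0$, for a constant $w_0>0$.

**(C3) Initial estimator.** $\max_i\|\tilde\beta_i-\beta_i^*\|=O_P(N^{-1/2})$.

**(C4) Between-cluster weight.** $\lambda_NW_N/\sqrt N\to0$.

When $W_N$ is bounded, (C4) already follows from $\lambda_N/\sqrt N\to0$. The matrix $\mathbf I$ is the limiting Fisher information of the correctly clustered model. It is normalized by $N$, as the scaling $\sqrt N$ in the theorem requires. The convergence in (C1) is equivalent to uniform convergence on every sequence of balls shrinking to $\theta^*$.

The usual GLM assumptions, such as those of Zou (2006), imply (C1). Suppose that the dispersion is common, $|C_k|/N$ has a positive limit, and the covariates in cluster $k$ form an iid sequence. Suppose also that $E\{b''(z^T\theta_k^*)zz^T\}$ is finite and positive definite, and that $|b'''(z^Tt)|\,\|z\|^3$ has an integrable bound for $t$ near $\theta_k^*$. Then (C1) holds almost surely, by the mean value theorem and the strong law of large numbers.

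### 3.2. Main Results

Let $\mathcal A=\{(i,j):\beta_i^*\ne\beta_j^*\}$ and $\mathcal A_N=\{(i,j):\hat\beta_i\ne\hat\beta_j\}$, where the pairs need not be edges. Let $\hat\theta_k$ be the value of $\hat\beta$ at a designated member of $C_k$. Thus $\theta^*$, $\hat\theta$, and $\mathbf I$ correspond to $\beta^*_{\mathcal A}$, $\hat\beta^{*(N)}_{\mathcal A}$, and $\mathbf I(\beta^*_{\mathcal A})$ in Chu et al. All limits are as $N\to\infty$.

**Theorem 1.** *Let $\lambda_N\to\infty$ and $\lambda_N/\sqrt N\to0$, and assume (C1)–(C4). Then $Q$ has a unique minimizer with probability tending to one, and the following hold.*

1. *Clustering consistency: $P(\mathcal A_N=\mathcal A)\to1$.*
2. *Asymptotic normality: $\sqrt N(\hat\theta-\theta^*)\to_d\mathcal N(0,\mathbf I^{-1})$.*

**Proposition 1.** *Assume (C1) and (C3). If conclusions 1 and 2 hold for a positive sequence $\lambda_N$, then (C4) holds.*

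Under (C1)–(C3), Theorem 1 therefore covers every tuning sequence in the stated range for which the two conclusions are true. Proposition 1 is not used in the proof of the theorem, and is proved in the supplementary materials below.

## 4. Proof of Theorem 1

Besides Slutsky's theorem, we use two textbook facts.

- *Continuity theorem.* If $E\exp(u^TX_N)\to\exp(u^T\Sigma u/2)$ for every $u$, then $X_N\to_d\mathcal N(0,\Sigma)$.
- *Kolmogorov's inequality.* For independent centered random vectors $s_i$ and $t>0$, we have $P(\max_m\|\sum_{i\le m}s_i\|\ge t)\le t^{-2}\sum_iE\|s_i\|^2$.

The weights enter only through two quantities:

$$
\alpha_N:=\lambda_N\min_{(i,j)\in\bigcup_kT_k}\gamma_{ij},\qquad
B_N:=\lambda_N\sum_{(i,j)\in\mathcal E_\times}\gamma_{ij}.
$$

By (C3), $\|\tilde\beta_i-\tilde\beta_j\|$ is $O_P(N^{-1/2})$ uniformly within clusters. Between clusters it is uniformly bounded away from zero, with probability tending to one. Hence (C2), $\lambda_N\to\infty$, and (C4) give

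$$
\alpha_N/\sqrt N\to_P\infty,\qquad B_N/\sqrt N\to_P0. \tag{3}
$$

### 4.1. The Reduced Problem and Its Gradient

The scores $s_i=-\nabla f_i(\beta_i^*)$ are independent and centered, with covariances $\nabla^2f_i(\beta_i^*)$. Their cluster sums form the vector $S=-\nabla L(\theta^*)$. By (1),

$$
\log Ee^{h^Ts_i}=\{b(\xi_i+z_i^Th)-b(\xi_i)-b'(\xi_i)z_i^Th\}/a_i .
$$

Summing and applying Taylor's theorem gives $\log E\exp(u^TS/\sqrt N)=u^T\nabla^2L(\theta_N)u/(2N)$ for fixed $u$, large $N$, and some $\theta_N\to\theta^*$. By (C1) and the continuity theorem,

$$
S/\sqrt N\to_d\mathcal N(0,\mathbf I). \tag{4}
$$

Let $F$ be the convex function obtained from $Q$ by deleting the within-cluster penalty terms. If $\beta_i=\theta_k$ on each $C_k$, then

$$
Q(\beta)=F(\beta)=G(\theta):=L(\theta)+\Pi(\theta),
$$

where the between-cluster penalty $\Pi$ is convex and $2B_N$-Lipschitz. Let $\kappa>0$ be the smallest eigenvalue of $\mathbf I$. For fixed $R$ and large $N$, (C1) gives

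$$
\min_{\|u\|=R}G(\theta^*+u/\sqrt N)-G(\theta^*)\ \ge\ \frac{\kappa R^2}{4}-R\,\frac{\|S\|+2B_N}{\sqrt N}.
$$

When the right side is positive, the convex function $G$ attains its global minimum inside this sphere. The minimizer $\bar\theta$ is unique, because $L$ is strictly convex there. By (3) and (4), the limiting probability of this event approaches one as $R$ grows. So $\bar\theta$ exists and is unique with probability tending to one, and $\bar\theta-\theta^*=O_P(N^{-1/2})$.

Put $\bar\beta_i=\bar\theta_k$ for $i\in C_k$. With probability tending to one, the $\bar\theta_k$ are distinct and $F$ is differentiable at $\bar\beta$. We work on this event. The $i$th block of $\nabla F(\bar\beta)$ is

$$
g_i=-s_i+H_i(\bar\beta_i-\beta_i^*)+d_i. \tag{5}
$$

Here $H_i=\int_0^1\nabla^2f_i\{\beta_i^*+t(\bar\beta_i-\beta_i^*)\}\,dt$ is positive semidefinite, and $d_i$ is the contribution of the between-cluster penalty. We have

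$$
\sum_{i\in C_k}g_i=0,\qquad
\frac1N\sum_{i\in C_k}H_i\to_P\mathbf I_k,\qquad
\sum_{i=1}^N\|d_i\|\le2B_N. \tag{6}
$$

The first relation is $\nabla G(\bar\theta)=0$, and the second follows from (C1). The third holds because an edge of $\mathcal E_\times$ contributes a vector of length $\lambda_N\gamma_{ij}$ at each of its ends.

### 4.2. Summing Over Clusters

Sum (5) over each $C_k$ and divide by $\sqrt N$. By (3), (4), and (6),

$$
\sqrt N(\bar\theta-\theta^*)=\mathbf I^{-1}S/\sqrt N+o_P(1)\to_d\mathcal N(0,\mathbf I^{-1}). \tag{7}
$$

It remains to show that $\bar\beta$ is the unique minimizer of $Q$.

### 4.3. Summing Over Subtrees

Root each tree $T_k$. For a nonroot vertex $j$, let $\pi(j)$ be its parent, and let $D_j$ consist of $j$ and its descendants. Number the observations tree by tree in depth-first order, so that every $D_j$ is a block of consecutive integers. This numbering is nonrandom.

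We claim that

$$
M_N:=\max_{m\le N}\|g_1+\dots+g_m\|=O_P(\sqrt N). \tag{8}
$$

Take the three terms of (5) in turn. The partial sums of the $s_i$ are uniformly $O_P(\sqrt N)$ by Kolmogorov's inequality, since $\sum_iE\|s_i\|^2=\operatorname{tr}\nabla^2L(\theta^*)=O(N)$. The norms of the second terms add up to at most $\|\bar\theta-\theta^*\|\sum_i\operatorname{tr}H_i=O_P(\sqrt N)$. The norms of the third terms add up to at most $2B_N$. This proves (8).

For any $\beta$, let $V(\beta)=\sum_j\|\beta_j-\beta_{\pi(j)}\|$, where $j$ runs over the nonroot vertices. Write each $\beta_i$ as the value at its root plus the increments along the path from the root to $i$. The root terms cancel by (6), so

$$
\sum_ig_i^T\beta_i=\sum_j\Big(\sum_{i\in D_j}g_i\Big)^T(\beta_j-\beta_{\pi(j)})\ \ge\ -2M_NV(\beta).
$$

Also $\sum_ig_i^T\bar\beta_i=0$ by (6). Since $Q\ge F+\alpha_NV$ and $Q(\bar\beta)=F(\bar\beta)$, the tangent inequality for $F$ gives, for every $\beta$,

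$$
Q(\beta)-Q(\bar\beta)\ \ge\ \sum_ig_i^T(\beta_i-\bar\beta_i)+\alpha_NV(\beta)\ \ge\ (\alpha_N-2M_N)V(\beta). \tag{9}
$$

By (3) and (8), $\alpha_N>2M_N$ with probability tending to one. In that case $Q(\beta)>Q(\bar\beta)$ whenever $V(\beta)>0$. If $V(\beta)=0$, then $\beta$ is constant on clusters, and $\bar\beta$ is the unique minimizer among such vectors. Hence $\bar\beta$ is the unique minimizer of $Q$. Its $K$ values are distinct, which proves conclusion 1, and (7) proves conclusion 2. ∎

## 5. Evaluation of the Conditions

### 5.1. None of the Conditions Can Be Omitted

Proposition 1 deals with (C4). For the other conditions, take $y_i\sim\mathcal N(\beta_i^*,1)$ with an intercept only, and let $\mathcal E$ be the chain $1,2,\dots,N$ with $w_{ij}=1$. Let $\tilde\beta$ equal $0$ on the first $m$ observations and $\epsilon>0$ on the rest.

The infinite weights force $\hat\beta$ to be constant on each of these two blocks. With block means $\bar y_1$ and $\bar y_2$, the criterion becomes, up to a constant,

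$$
\frac m2(t_1-\bar y_1)^2+\frac{N-m}2(t_2-\bar y_2)^2+\frac{\lambda_N}{\epsilon}|t_1-t_2|.
$$

The blocks are therefore fused exactly when

$$
\frac{m(N-m)}N\,|\bar y_1-\bar y_2|\le\frac{\lambda_N}{\epsilon}. \tag{10}
$$

If $K=1$, the left side has the law of $\sqrt{m(N-m)/N}\,|Z|$, where $Z$ is standard normal. In each example below, $\lambda_N$ is in the range of Theorem 1, only the named condition fails, and clustering is inconsistent.

*Without (C1).* Let the two blocks be the true clusters, with $\theta^*=(0,1)^T$, $\epsilon=1$, $m=\lfloor N^{1/4}\rfloor$, and $\lambda_N=N^{1/3}$. Then (10) holds with probability tending to one, and the clusters are merged. So it is not enough that the smallest cluster grows.

*Without (C2).* Let $K=1$, $\theta^*=0$, $m=\lfloor N/2\rfloor$, and $\epsilon=N^{-1/2}$, and delete the edge $(m,m+1)$. The two estimates are $\bar y_1$ and $\bar y_2$, which differ almost surely.

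*Without the rate in (C3).* Let $K=1$, $\theta^*=0$, and $m=\lfloor N/2\rfloor$. Take any $\epsilon=\epsilon_N\to0$ with $\sqrt N\epsilon_N\to\infty$, and set $\lambda_N=\sqrt N\epsilon_N$. The probability of (10) tends to $P(|Z|\le2)<1$. So no slower rate serves the whole tuning range.

*Without the uniformity in (C3).* Let $K=1$ and $\theta^*=0$, and use instead $\tilde\beta_i=1\{i=J\}$, where $J$ is uniform on $\{1,\dots,N-1\}$ and independent of the data. Each coordinate is exactly correct with probability tending to one. A constant minimizer must equal the overall mean. Shifting its first $J$ coordinates shows that (10) must then hold with $m=J$ and $\epsilon=1$. This has probability tending to zero, because $\lambda_N=o(\sqrt N)$.

### 5.2. Admissible Initial Estimators

Section 4 uses only (C1) and (3). Its conclusions therefore hold for any random nonnegative weights and any tuning sequence that satisfy (3) on nonrandom spanning trees of the clusters. Condition (C3) can be verified in the following cases.

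*Known cells.* Suppose that the clusters are unknown unions of a fixed number of known cells, each satisfying the analogue of (C1). Section 4.1, applied to each cell with no penalty, shows that the cellwise maximum likelihood estimates satisfy (C3).

*Separated clusters.* Assume (C1), (C2), and $W_N\to0$. Choose $\lambda_N^0$ with $\lambda_N^0/\sqrt N\to\infty$ and $\lambda_N^0W_N/\sqrt N\to0$. The nonadaptive weights $\gamma_{ij}=w_{ij}$ with tuning parameter $\lambda_N^0$ satisfy (3). The nonadaptive estimator therefore satisfies (C3).

*Reweighting.* Conclusions 1 and 2 imply that $\hat\beta$ itself satisfies (C3). If the hypotheses of Theorem 1 hold at the start, its conclusions thus hold after any fixed number of the reweighting steps of Chu et al.

## 6. Discussion

The proof compares three quantities. The gradient summed over any subtree is uniformly $O_P(\sqrt N)$. The penalty on each tree edge is of larger order, so the clusters are fused. The total penalty between clusters is of smaller order, so the limit law is unaffected. The growing dimension enters only through the maximum in (8).

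The conditions are real restrictions. Condition (C3) is the analogue of the root-$N$ consistent starting value in the adaptive lasso, but it is demanding when every observation has its own parameter. We do not claim that such a starting value can be computed for general adjacent clusters. Moreover, under (C1) and (C3), Proposition 1 shows that no diverging $\lambda_N$ gives both conclusions once $W_N$ is of order $\sqrt N$ or larger. For such graphs, natural targets for further work are approximate recovery of the partition and inference after refitting.

## Supplementary Materials

**Proof of Proposition 1.** By the two conclusions, $\hat\theta-\theta^*=O_P(N^{-1/2})$, and with probability tending to one $\hat\beta$ is constant on clusters with distinct values. Then $\hat\theta$ minimizes $G$, so $\nabla G(\hat\theta)=0$. By (C1), this reads

$$
\nabla\Pi(\hat\theta)=S-N\{\mathbf I+o_P(1)\}(\hat\theta-\theta^*). \tag{11}
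$$

Since $\Pi$ is positively homogeneous of degree one,

$$
\hat\theta^T\nabla\Pi(\hat\theta)=\Pi(\hat\theta)
=\lambda_N\sum_{(i,j)\in\mathcal E_\times}w_{ij}\frac{\|\hat\beta_i-\hat\beta_j\|}{\|\tilde\beta_i-\tilde\beta_j\|}
=\lambda_NW_N\{1+o_P(1)\}.
$$

The last step holds because both estimators are uniformly consistent.

Put $r_N=\lambda_NW_N/\sqrt N$, and multiply (11) by $\hat\theta^T/\sqrt N$. This gives $r_N\{1+o_P(1)\}=U_N-U_N'$, where

$$
U_N=\hat\theta^TS/\sqrt N,\qquad
U_N'=\hat\theta^T\{\mathbf I+o_P(1)\}\sqrt N(\hat\theta-\theta^*).
$$

Both variables converge in law to $\mathcal N(0,\theta^{*T}\mathbf I\theta^*)$. For $U_N$ this follows from (4), which uses only (C1), and for $U_N'$ it follows from conclusion 2. The nonrandom sequence $r_N$ is therefore bounded. If $r$ is one of its limit points, Slutsky's theorem shows that this normal law is unchanged by a shift of $r$. Hence $r=0$. ∎
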